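# A Short Convergence Proof for Penalized Relaxations of Constrained Average Cost Markov Control Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper concerns the infinite linear program (LP) associated with a constrained average cost Markov control process on Borel spaces. The one-stage cost is assumed nonnegative and inf-compact, the transition law weakly continuous, and the constraint cost bounded and lower semicontinuous. Sutter, Mohajerin Esfahani and Lygeros showed that the penalized semi-infinite relaxations of this LP are solvable and that their values increase to the value of the LP. We obtain both assertions from a single finite intersection argument on a compact space. The proof needs no tightness estimate, no subsequences, no bound on the slack variable, and no prior knowledge that the infinite LP is solvable or feasible.**

## I. Introduction

Markov control processes (MCPs) model sequential decisions under uncertainty, often subject to a budget on a secondary cost. Under the long-run average criterion they lead to linear programs over probability measures on the state-action space [1], [2]. These programs generally have infinitely many variables and constraints, so computation starts from a relaxation. Sutter, Mohajerin Esfahani and Lygeros [3] retain $k$ of the invariance constraints, allow a common violation $\eta$, and charge $\lambda\eta$ for it. Their main result [3, Theorem 4] says that every such relaxation has a minimizer and that the optimal values increase to the value of the infinite LP as $k,\lambda\to\infty$.

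Two lines of earlier work are relevant. The first establishes convergence by extracting subsequences. It includes the scheme of Hernández-Lerma and Lasserre [1], [4], on which the proof in [3] is modeled, and the results of [5] for countable spaces. The proof in [3], the only published proof of that theorem known to us, starts from the solvability of the infinite LP. It then combines a tightness criterion, Prokhorov's theorem and a semicontinuity lemma, once for each of the two assertions. The second line [6] gives explicit error bounds, but its MCP results assume a compact state-action space and Lipschitz data.

Our aim is a simpler proof of [3, Theorem 4] in its full generality. We write the infinite LP and all its relaxations in the same form,

$$\inf_\mu\ \sup_{f\in\mathcal F}\int f\,\mathrm d\mu ,$$

where $\mu$ ranges over all probability measures and only the family $\mathcal F$ changes. Every $f$ that occurs has compact sublevel sets. Consequently, on a metric compactification of the state-action space, $f$ is the increasing limit of continuous functions that tend to $+\infty$ at the added points. One intersection of closed sets then yields a measure, and monotone convergence shows both that it is optimal and that it puts no mass on the added points.

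The individual tools are classical. Embedding in the Hilbert cube is the device behind a standard proof of Prokhorov's theorem [7, Ch. II], and compactifications appear in the LP approach to control in [8], [9]. The continuous approximations are the Pasch–Hausdorff envelopes [10, Ch. 9]. The finite intersection step is familiar from minimax theory; see [11, Appendix C] for its use in constrained control. Our contribution is the reduction that lets these tools settle the whole theorem at once.

Section II fixes the notation, and Section III states the assumptions and the infinite LP. Section IV contains the theorem, Section V illustrates the role of inf-compactness, and Section VI concludes. The complete proof of the theorem is Appendix I. Appendix II derives the solvability of the infinite LP from the same argument.

## II. Preliminaries and Notation

For a metrizable space $Z$, write $\mathcal P(Z)$ for its Borel probability measures and $\mathcal C_b(Z)$ for its bounded continuous functions. Put $\langle\mu,f\rangle:=\int f\,\mathrm d\mu$. For $\mu\in\mathcal P(Z)$ and $f$ measurable and bounded below, this integral lies in $(-\infty,+\infty]$. We use the convention $\inf\emptyset=+\infty$.

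*Definition 1:* A function $f:Z\to\mathbb R$ is *inf-compact* if $\{f\le M\}$ is compact for every $M\in\mathbb R$. In particular, it is lower semicontinuous.

Beyond elementary topology and integration, we use two textbook facts.

- **(F1)** Every separable metrizable space is homeomorphic to a subspace of the compact metric space $[0,1]^{\mathbb N}$ [12, Proposition 7.2].
- **(F2)** If $S$ is a compact metric space, then $\mathcal P(S)$ is compact in the weakest topology that makes $\mu\mapsto\langle\mu,h\rangle$ continuous for all $h\in\mathcal C_b(S)$ [12, Proposition 7.22].

The control model is that of [3]. The state space $X$ and the action space $A$ are Borel spaces, and $\mathbb K\subset X\times A$ is the nonempty set of feasible state-action pairs. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$. The costs $c,d:\mathbb K\to\mathbb R_{\ge0}$ are measurable, and $\ell\in\mathbb R$ is the budget.

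An admissible policy $\pi$ and an initial law $\nu$ generate a $\mathbb K$-valued process $(x_t,a_t)_{t\ge0}$ in which $x_{t+1}$ has law $Q(\cdot|x_t,a_t)$ given the past. With $\mathbb E^\pi_\nu$ denoting expectation, set

$$J_c(\pi,\nu):=\limsup_{n\to\infty}\frac1n\,\mathbb E^\pi_\nu\sum_{t=0}^{n-1}c(x_t,a_t),$$

and define $J_d$ in the same way. Let $\Delta$ be the set of pairs $(\pi,\nu)$ with $J_c<\infty$ and $J_d\le\ell$, and let $\rho_{\min}:=\inf_\Delta J_c$.

For $\mu\in\mathcal P(\mathbb K)$, Borel $B\subset X$ and $u\in\mathcal C_b(X)$, define

$$\mathsf L\mu(B):=\mu\big((B\times A)\cap\mathbb K\big)-\int_{\mathbb K}Q(B|\cdot)\,\mathrm d\mu,\qquad \mathsf L^\star u(x,a):=u(x)-Qu(x,a),$$

where $Qu(x,a):=\int u(y)\,Q(\mathrm dy|x,a)$. Fubini's theorem gives $\langle\mathsf L\mu,u\rangle=\langle\mu,\mathsf L^\star u\rangle$. Finally, $\mathcal P_c(\mathbb K):=\{\mu\in\mathcal P(\mathbb K):\langle\mu,c\rangle<\infty\}$.

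## III. Infinite LP Formulation

We work under three conditions on the model.

*Assumption 2:*

(i) $c$ is inf-compact.

(ii) $Q$ is weakly continuous: it maps $\mathcal C_b(X)$ into $\mathcal C_b(\mathbb K)$.

(iii) $d$ is bounded and lower semicontinuous.

These are items (ii), (iv) and (v) of [3, Assumption 2]. Of the other two items there, strict unboundedness of $c$ follows from inf-compactness, and $\Delta\ne\emptyset$ is needed only in Proposition 3.

Fix any sequence $(u_i)_{i\in\mathbb N}$ in $\mathcal C_b(X)$. The choice in [3], a dense sequence among the continuous functions vanishing at infinity, is a special case. The infinite LP is

$$\mathsf P:\ \begin{cases}\inf\limits_\mu&\langle\mu,c\rangle\\ \text{s.t.}&\langle\mathsf L\mu,u_i\rangle=0\quad\forall i\in\mathbb N\\ &\langle\mu,d\rangle\le\ell\\ &\mu\in\mathcal P_c(\mathbb K),\end{cases}\tag{1}$$

with value $J^\star\in[0,+\infty]$.

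*Proposition 3:* If Assumption 2 holds and $\Delta\neq\emptyset$, then $J^\star\le\rho_{\min}<\infty$ and $\mathsf P$ has a minimizer.

*Proof:* See Appendix II. ∎

This known fact [1], [2] is an input to the proof in [3]. Here it is a by-product, and the proof of Theorem 4 does not use it.

## IV. Semi-Infinite LP Approximation

For $k\in\mathbb N$ and $\lambda\in\mathbb R_{\ge0}$, the relaxation introduced in [3] is

$$\mathsf P^{(k)}(\lambda):\ \begin{cases}\inf\limits_{\mu,\eta}&\langle\mu,c\rangle+\lambda\eta\\ \text{s.t.}&|\langle\mathsf L\mu,u_i\rangle|\le\eta\quad\forall i\le k\\ &\langle\mu,d\rangle\le\ell+\eta\\ &\mu\in\mathcal P_c(\mathbb K),\ \eta\in\mathbb R_{\ge0},\end{cases}\tag{2}$$

with value $J_k^\star(\lambda)$. The following statement contains [3, Theorem 4].

*Theorem 4:* Let Assumption 2 hold.

1) For all $k\in\mathbb N$ and $\lambda\in\mathbb R_{\ge0}$, the value $J_k^\star(\lambda)$ is finite and $\mathsf P^{(k)}(\lambda)$ has a minimizer.

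2) $J_k^\star(\lambda)$ is nondecreasing in $k$ and in $\lambda$, and
$$\lim_{k,\lambda\to\infty}J_k^\star(\lambda)=J^\star\quad\text{in }[0,+\infty].$$

*Proof:* Both assertions follow from Lemma 6; see Appendix I. ∎

*Remark 5 (Comparison of proofs):* The steps of [3, Appendix I] are removed or replaced as follows.

| Step in [3] | Present proof |
|---|---|
| Solvability of $\mathsf P$, taken from MCP theory | Not used |
| Bounding the slacks and showing that they vanish | Not needed, by identity (5) |
| Tightness criterion, Prokhorov's theorem on $\mathbb K$, and the semicontinuity lemma | Compactness of $\mathcal P([0,1]^{\mathbb N})$ and the monotone limit (4) |
| Two rounds of subsequence extraction, each with a feasibility check | One intersection of closed sets |

Another way to shorten [3] is to eliminate $\eta$ and invoke the convergence of minima for increasing equicoercive functionals [13, Chs. 5 and 7]. The usual verification of the hypotheses of that result on $\mathcal P(\mathbb K)$ still takes all three tools in the third row.

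## V. Example — Escape of Mass

Inf-compactness of $c$ cannot be weakened to lower semicontinuity in Theorem 4. Take $X=\{0,1,2,\dots\}$ with a single action. State $0$ is absorbing, and each state $x\ge1$ moves to $x+1$. Let $c=\mathbf 1_{\{0\}}$, $d=0$ and $\ell=0$, and let $(u_i)$ be dense among the functions vanishing at infinity.

By density, a feasible measure for $\mathsf P$ is invariant. The only invariant probability measure is $\delta_0$, so $J^\star=1$. On the other hand, for $x\ge1$ the measure $\delta_x$ with its least slack has cost

$$\lambda\max_{i\le k}|u_i(x)-u_i(x+1)|$$

in (2), which tends to $0$ as $x\to\infty$. Hence $J_k^\star(\lambda)=0$ for all $k$ and $\lambda$. Here mass escapes at no cost. For an inf-compact cost, the limit (4) makes such an escape infinitely expensive.

## VI. Conclusions

Under Assumption 2, solvability and convergence of the penalized relaxations both follow from one lemma on families of inf-compact functions. When $\Delta\ne\emptyset$, so does solvability of the infinite LP. Like the theorem of [3], the argument is qualitative. For rates under additional regularity, see [6].

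## Appendix I
## Proof of Theorem 4

Let $Z$ be a nonempty separable metrizable space. For a nonempty family $\mathcal F$ of measurable functions on $Z$, each bounded below, put

$$v(\mathcal F):=\inf_{\mu\in\mathcal P(Z)}\ \sup_{f\in\mathcal F}\langle\mu,f\rangle .$$

*Lemma 6:* If every $f\in\mathcal F$ is inf-compact, then this infimum is attained, and

$$v(\mathcal F)=\sup\{v(\mathcal E):\ \mathcal E\subset\mathcal F\text{ finite and nonempty}\}.\tag{3}$$

*Proof:* Call the right-hand side $r$. Since $r\le v(\mathcal F)$, it suffices to find $\mu\in\mathcal P(Z)$ with $\langle\mu,f\rangle\le r$ for all $f\in\mathcal F$. We may assume $r<\infty$.

By (F1), regard $Z$ as a subspace of a compact metric space $S$. As a countable union of compact sublevel sets, $Z$ is Borel in $S$, so we identify $\mathcal P(Z)$ with $\{\mu\in\mathcal P(S):\mu(Z)=1\}$. Extend each $f\in\mathcal F$ by $+\infty$ on $S\setminus Z$, and set

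$$f_m(s):=\inf_{z\in Z}\{f(z)+m\operatorname{dist}(s,z)\},\qquad s\in S,\ m\ge1 .$$

The function $f_m$ is $m$-Lipschitz, and $\inf f\le f_m\le f_{m+1}\le f$. If $M<f(s)$, the compact set $\{f\le M\}$ misses a ball of some radius $\delta>0$ around $s$, so $f_m(s)\ge\min\{M,\ \inf f+m\delta\}$. Therefore

$$f_m\uparrow f\quad\text{everywhere on }S.\tag{4}$$

Consider the closed sets

$$\{\mu\in\mathcal P(S):\ \langle\mu,f_m\rangle\le r+1/m\},\qquad f\in\mathcal F,\ m\ge1 .$$

Any finitely many of them have a common point, because $f_m\le f$ and $v(\mathcal E)\le r$ for each finite $\mathcal E$. By (F2), some $\mu$ belongs to all of them. By (4) and monotone convergence, $\langle\mu,f\rangle\le r$ for every $f\in\mathcal F$. As $f=+\infty$ off $Z$, this also forces $\mu(Z)=1$. ∎

*Proof of Theorem 4:* Take $Z=\mathbb K$ and define

$$\mathcal G_k:=\{d-\ell,\ \pm\mathsf L^\star u_1,\dots,\pm\mathsf L^\star u_k\},$$

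$$\mathcal F_k(\lambda):=\{c+\theta g:\ 0\le\theta\le\lambda,\ g\in\mathcal G_k\},\qquad\mathcal F_\infty:=\bigcup_{k,\lambda}\mathcal F_k(\lambda).$$

By Assumption 2, each $g\in\mathcal G_k$ is bounded and lower semicontinuous. Thus $c+\theta g$ is bounded below, and $\{c+\theta g\le M\}$ is a closed subset of the compact set $\{c\le M+\theta\|g\|_\infty\}$. Lemma 6 therefore applies to all these families.

For $\mu\in\mathcal P(\mathbb K)$, the least $\eta\ge0$ satisfying the inequalities in (2) is $\eta_k(\mu):=\max\{0,\ \max_{g\in\mathcal G_k}\langle\mu,g\rangle\}$, and

$$\sup_{f\in\mathcal F_k(\lambda)}\langle\mu,f\rangle=\langle\mu,c\rangle+\lambda\,\eta_k(\mu).\tag{5}$$

The supremum of (5) over $k$ and $\lambda$ equals $\langle\mu,c\rangle$ if $\mu$ is feasible for $\mathsf P$, and $+\infty$ otherwise. Hence

$$J_k^\star(\lambda)=v(\mathcal F_k(\lambda)),\qquad J^\star=v(\mathcal F_\infty).\tag{6}$$

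1) By Lemma 6, some $\mu$ minimizes (5). The minimum is finite, since (5) is finite at every Dirac measure. So $\mu\in\mathcal P_c(\mathbb K)$, and $(\mu,\eta_k(\mu))$ solves $\mathsf P^{(k)}(\lambda)$.

2) The families $\mathcal F_k(\lambda)$ increase with $k$ and $\lambda$. By (6), $J_k^\star(\lambda)$ is therefore nondecreasing and at most $J^\star$. Every finite subset of $\mathcal F_\infty$ lies in some $\mathcal F_k(\lambda)$, so (3) gives $J^\star=\sup_{k,\lambda}J_k^\star(\lambda)$. By monotonicity, this supremum is the joint limit. ∎

## Appendix II
## Proof of Proposition 3

Fix $(\pi,\nu)\in\Delta$, and let $\mu_n\in\mathcal P(\mathbb K)$ be the average of the laws of $(x_t,a_t)$ over $0\le t<n$. Since $\mathbb E^\pi_\nu\,Qu_i(x_t,a_t)=\mathbb E^\pi_\nu\,u_i(x_{t+1})$, telescoping gives

$$\langle\mu_n,\mathsf L^\star u_i\rangle=\frac1n\,\mathbb E^\pi_\nu\big[u_i(x_0)-u_i(x_n)\big]\longrightarrow0 .$$

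Moreover, $\limsup_n\langle\mu_n,d-\ell\rangle\le0$ and $\limsup_n\langle\mu_n,c\rangle=J_c(\pi,\nu)$. Thus $\limsup_n\langle\mu_n,f\rangle\le J_c(\pi,\nu)$ for each $f\in\mathcal F_\infty$, and so $v(\mathcal E)\le J_c(\pi,\nu)$ for each finite nonempty $\mathcal E\subset\mathcal F_\infty$.

By (3) and (6), $J^\star\le J_c(\pi,\nu)$. Taking the infimum over $\Delta$ gives $J^\star\le\rho_{\min}<\infty$. Lemma 6 now provides a measure attaining the finite value $v(\mathcal F_\infty)$. By the observation following (5), this measure is feasible and optimal for $\mathsf P$. ∎
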